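# General transformation neural networks: A short proof of the error bound for Sobolev functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main approximation theorem of Wang and Gu for general transformation neural networks (GTNNs). The theorem says that functions in $H^{\lfloor d/2\rfloor+3}(\mathbb R^d)$ are of Barron type, and that two-layer ReLU GTNNs of width $M$ approximate Barron-type functions in $H^1$ with error $O(M^{-1/2})$. The proof uses the fact that the sine is an eigenfunction of the kernel $|z-t|$ on suitable intervals. This lets us write down a single random neuron whose mean is the target. No Taylor expansion, affine correction or signed measure is needed. The constants are explicit, and the multiplier in the neuron may change sign.

## 1. Introduction

The rate $M^{-1/2}$ for two-layer networks goes back to Barron (1993). Such bounds are usually proved by writing the target as the mean of a random neuron and then averaging $M$ independent copies, following Maurey (Pisier, 1981). For ReLU networks, this approach leads to the Barron spaces (Klusowski and Barron, 2018; E et al., 2022). Wang and Gu (2025) extended it to GTNNs, whose neurons have the form $\sigma((w^\top x+b)\psi(x;\theta))$. Their main result consists of an $H^1$ error bound on a Barron-type space $\mathcal B$ (their Theorem 3.2) and the inclusion $H^{\lfloor d/2\rfloor+3}(\mathbb R^d)\subset\mathcal B$ (their Theorem 3.5).

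### 1.1 Motivation

Most of the work lies in the inclusion. Its original proof starts from a ReLU integral for $e^{iz}-1-iz$, so it first represents only $f(x)-f(0)-\nabla f(0)^\top x$. The two missing terms are given their own signed measures and estimated by Sobolev embedding. The three measures are then added, converted into a probability measure, and separated again to bound a second moment. A further lemma compares a Fourier moment of $f$ with its Sobolev norm. It is natural to look for a formula that represents all of $f$ at once.

### 1.2 Our contribution

We let the bias range over an interval whose endpoints are extrema of the wave being represented. The affine terms then vanish. We also draw the frequency from a fixed density, chosen so that the bound on the second moment is a multiple of the squared Sobolev norm. The proof of the inclusion reduces to one formula, (3.6), and the computation of its mean and second moment.

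We prove both parts of the main result. Besides elementary integration, we use only Fourier inversion and the chain rule for the positive part.

### 1.3 Related works and comparison

One line of work obtains ReLU representations from Taylor's formula (Klusowski and Barron, 2018; Gonon et al., 2023; Lee, 2026), and treats the constant and linear terms separately. Mao et al. (2024) combine Taylor's formula with Radon inversion, a density argument and an estimate of the polynomial part. For ordinary ReLU networks this gives the better exponent $(d+3)/2$, which Liu et al. (2025) also obtain using spherical harmonics. We do not pursue that exponent.

Another line builds waves from localized combinations of neurons. Siegel and Xu (2020) integrate translates of a three-neuron hat over all real biases, and then construct an integrable envelope to normalize the integral. Bresler and Nagaraj (2020) assemble a cosine period by period from random four-neuron blocks. These constructions are the closest to ours, since they also avoid affine terms. Hsu et al. (2021) likewise express sinusoids as mixtures of random ReLUs.

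Our ingredients are classical. Lemma 3.2 describes the odd eigenfunctions of the kernel $|z-t|$, whose spectral theory is studied in Hermi and Saito (2018). It is equivalent to the eigenvalue equation behind the Karhunen–Loève expansion of Brownian motion. The real form of Fourier inversion is due to Hartley (1942). Importance sampling from a fixed law is standard for random features; see Gonon et al. (2023). Theorem 3.1 is proved by Maurey's argument, keeping the negative term of the variance as in Barron (1993, Lemma 1). Our contribution is the proof of the inclusion, which is simpler in the following respects.

- **One identity for one neuron.** Lemma 3.2 represents the whole wave over a bounded interval. There is no affine part to restore, no envelope to construct and no block to split into neurons.
- **Direct Sobolev estimate.** The second moment is bounded by the $H^s$ norm in one line. No intermediate function space, Radon transform or limiting argument is used.
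- **Explicit probability law.** The inner parameters have a law independent of $f$, and the outer weight is linear in $f$. No phase or sign has to be extracted from the target.

### 1.4 Organization

Section 2 fixes the notation. Section 3 proves the main result and applies it to three types of GTNNs. Section 4 concludes, and Appendix A justifies a convention in the definition of $\mathcal B$.

## 2. General Transformation Neural Network

### 2.1 Two-layer architectures

Let $\Omega\subset\mathbb R^d$ be bounded, and put $R=\max(1,\sup_{x\in\Omega}|x|)$ and $\sigma(y)=\max(y,0)$. If $\Omega$ is not open, $H^1(\Omega)$ and the volume $|\Omega|$ refer to its interior. Let $\Theta$ be a measurable space and let $\psi:\Omega\times\Theta\to\mathbb R$ be jointly measurable. A parameter $(a,w,b,\theta)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\Theta$ defines the neuron

$$
X(x)=a\,\sigma\big((w^\top x+b)\psi(x;\theta)\big).
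$$

The class $\mathcal F_M$ of two-layer GTNNs of width $M$ consists of the averages $\frac1M(X_1+\dots+X_M)$ of such neurons.

### 2.2 Barron-type functions

We use the definitions of Wang and Gu (2025). Let

$$
M_\psi(\theta)=\max\Big(\sup_{x\in\Omega}|\psi(x;\theta)|,\ \sup_{x\in\Omega}|\nabla\psi(x;\theta)|\Big),
$$

which is taken to be finite and measurable. The size of a neuron is

$$
A=|a|\,M_\psi(\theta)\,(|w|+|b|).
$$

Since $|w^\top x+b|\le R(|w|+|b|)$ on $\Omega$, we have

$$
|X(x)|\le RA,\qquad x\in\Omega. \tag{2.1}
$$

A neuron with random parameters *represents* $f$ if $\mathbb E X(x)=f(x)$ for almost every $x\in\Omega$. The Barron-type constant and the Barron-type space are

$$
\mathcal C_\psi(f)=\inf\big\{(\mathbb EA^2)^{1/2}: X\text{ represents }f\big\},\qquad
\mathcal B=\{f:\mathcal C_\psi(f)<\infty\}.
$$

**Remark 2.1.** Wang and Gu display the representation for $x\in\mathbb R^d$ when defining $\mathcal B$, but they prove and use it only on $\Omega$. The restriction to $\Omega$ is necessary: without it, the inclusion fails even for $d=1$ and $\psi\equiv1$. See Appendix A.

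## 3. Approximation Property

### 3.1 General approximation

We begin with the error bound on $\mathcal B$, which is Theorem 3.2 of Wang and Gu (2025).

**Theorem 3.1.** *Suppose that $\psi(\cdot;\theta)\in C^1(\Omega)$ for every $\theta$. For each $f\in\mathcal B$ and $M\ge1$, some $\phi\in\mathcal F_M$ satisfies*

$$
\|\phi-f\|_{H^1(\Omega)}\le C_\Omega\,\mathcal C_\psi(f)\,M^{-1/2},\qquad C_\Omega=\sqrt5\,|\Omega|^{1/2}R.
$$

*Proof.* Let $X$ represent $f$ with $\mathbb EA^2<\infty$. For $g\in C^1$, the function $\sigma(g)$ has weak gradient $\mathbf 1_{\{g>0\}}\nabla g$ (Gilbarg and Trudinger, 2001, Lemma 7.6). Hence

$$
|\nabla X|\le|a|\big(|w||\psi|+|w^\top x+b||\nabla\psi|\big)\le 2RA.
$$

Together with (2.1), this shows that $Y=(X,\nabla X)$ satisfies $|Y|^2\le5R^2A^2$. Fubini's theorem against a test function now gives $\nabla f=\mathbb E\nabla X$ weakly. Thus $f\in H^1(\Omega)$ and $\mathbb EY=(f,\nabla f)$ almost everywhere.

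Let $\phi$ be the average of $M$ independent copies of $X$. Adding variances at each $x$ and integrating, we get

$$
M\,\mathbb E\|\phi-f\|_{H^1}^2=\int_\Omega\mathbb E|Y|^2\,dx-\|f\|_{H^1}^2\le C_\Omega^2\,\mathbb EA^2-\|f\|_{H^1}^2. \tag{3.1}
$$

If $\|f\|_{H^1}=0$, the zero network proves the claim. Otherwise, by the definition of the infimum, we can choose $X$ so that the right side of (3.1) is at most $C_\Omega^2\mathcal C_\psi(f)^2$. Some realization of $\phi$ has squared error at most the expected squared error. ∎

We turn to the inclusion of Sobolev functions in $\mathcal B$. It rests on the following identity.

**Lemma 3.2.** *If $\cos T=0$ and $|z|\le T$, then*

$$
\sin z=-\frac12\int_{-T}^{T}|z-t|\sin t\,dt. \tag{3.2}
$$

*Proof.* The right side vanishes at $z=0$, where the integrand is odd. Its derivative in $z$ is

$$
-\frac12\int_{-T}^z\sin t\,dt+\frac12\int_z^T\sin t\,dt=\cos z-\cos T=\cos z.\qquad∎
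$$

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We normalize the Fourier transform and the Sobolev norm by

$$
f(x)=\int_{\mathbb R^d}\hat f(\xi)e^{i\xi^\top x}\,d\xi,\qquad
\|f\|_{H^s}^2=\int_{\mathbb R^d}\langle\xi\rangle^{2s}|\hat f(\xi)|^2\,d\xi.
$$

For integer $s$, this norm is equivalent to the usual one. For $s>d/2$, Cauchy–Schwarz gives $\hat f\in L^1$, so the inversion formula holds everywhere for the continuous representative of $f$.

**Theorem 3.3.** *Let $s>d/2+2$, so that $Z=\int_{\mathbb R^d}\langle\xi\rangle^{4-2s}d\xi$ is finite. Suppose that a probability measure $\nu$ on $\Theta$ satisfies*

$$
\int_\Theta|\psi(x;\theta)|\,\nu(d\theta)=1\quad\text{for all }x\in\Omega,\qquad
J=\int_\Theta M_\psi(\theta)^2\,\nu(d\theta)<\infty. \tag{3.3}
$$

*Then every real-valued $f\in H^s(\mathbb R^d)$ belongs to $\mathcal B$, and*

$$
\mathcal C_\psi(f)\le136\,R^2\sqrt{JZ}\,\|f\|_{H^s}.
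$$

*Proof.* Since $f$ is real, $\operatorname{Re}\hat f$ is even and $\operatorname{Im}\hat f$ is odd. Using $\cos y+\sin y=\sqrt2\sin(y+\frac\pi4)$, we can therefore write Fourier inversion as

$$
f(x)=\int_{\mathbb R^d}h(\xi)\sin\big(\xi^\top x+\tfrac\pi4\big)\,d\xi,\qquad
h=\sqrt2\,(\operatorname{Re}\hat f-\operatorname{Im}\hat f),\qquad |h|\le2|\hat f|. \tag{3.4}
$$

Let $T=T(\xi)$ be the smallest zero of the cosine with $T\ge R|\xi|+\frac\pi4$. Then

$$
T\le R|\xi|+\tfrac{5\pi}4\le R(|\xi|+4)\le\sqrt{17}\,R\langle\xi\rangle. \tag{3.5}
$$

Draw $\xi$ with density $p(\xi)=\langle\xi\rangle^{4-2s}/Z$, and then draw $t$ uniformly from $[-T,T]$. Independently, draw $\theta\sim\nu$ and a fair sign $\varepsilon=\pm1$. Let $X$ be the neuron with this $\theta$ and

$$
\boxed{\ a=-\frac{2T\,h(\xi)\sin t}{p(\xi)},\qquad w=\varepsilon\xi,\qquad b=\varepsilon\big(\tfrac\pi4-t\big).\ } \tag{3.6}
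$$

*Second moment.* We have $|a|\le4T|\hat f|/p$ and $|w|+|b|\le|\xi|+\frac\pi4+T\le2T$. By (3.5),

$$
|a|(|w|+|b|)\le136R^2\langle\xi\rangle^2|\hat f(\xi)|/p(\xi).
$$

Since $\theta$ is independent of $\xi$,

$$
\mathbb EA^2\le(136R^2)^2J\int_{\mathbb R^d}\frac{\langle\xi\rangle^4|\hat f(\xi)|^2}{p(\xi)}\,d\xi=(136R^2)^2JZ\,\|f\|_{H^s}^2. \tag{3.7}
$$

*Mean.* Fix $x\in\Omega$ and put $z=\xi^\top x+\frac\pi4$. Then $|z|\le T$ and $w^\top x+b=\varepsilon(z-t)$. By (2.1) and (3.7), $X(x)$ is integrable, so we may average over $\varepsilon$, $\theta$, $t$ and $\xi$ in turn:

$$
\mathbb EX(x)
=\mathbb E\Big[\frac a2\,|z-t|\,|\psi(x;\theta)|\Big]
=\mathbb E\Big[\frac a2\,|z-t|\Big]
=\mathbb E\Big[\frac{h(\xi)}{p(\xi)}\sin z\Big]
=f(x).
$$

The four equalities use $\sigma(y)+\sigma(-y)=|y|$, (3.3), (3.2) and (3.4), respectively. Thus $X$ represents $f$, and (3.7) gives the bound. ∎

Theorem 3.5 of Wang and Gu (2025) assumes $\psi\ge0$, $\int\psi\,d\nu=1$ and $J<\infty$, with $s=\lfloor d/2\rfloor+3$. These assumptions imply (3.3) and $s>d/2+2$, so that theorem is a special case of Theorem 3.3. This completes the proof of their main result. Under the hypotheses of both theorems, we obtain the explicit estimate

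$$
\|\phi-f\|_{H^1(\Omega)}\le136\,R^3\sqrt{5|\Omega|JZ}\;\|f\|_{H^s}\,M^{-1/2}\quad\text{for some }\phi\in\mathcal F_M. \tag{3.8}
$$

**Remark 3.4.** The factor $Z$ depends on $d$. If instead $p$ is taken proportional to $\langle\xi\rangle^2|\hat f(\xi)|$, the same proof gives $\mathcal C_\psi(f)\le136R^2\sqrt J\int\langle\xi\rangle^2|\hat f|\,d\xi$ whenever this integral is finite. So the argument also yields a bound of the classical Fourier-moment type, with a constant independent of $d$.

### 3.2 Application to QTNNs and CTNNs

Quadratic networks (QTNNs) use $\psi=u^\top x+v$, and cubic networks (CTNNs) use $\psi=x^\top Qx+u^\top x+v$. Following Wang and Gu, suppose that $\Theta$ contains the parameters of two multipliers $1+q$ and $1-q$ with $|q|\le1$ on $\Omega$. Giving each of them mass $\frac12$ yields (3.3).

Define $\mathcal C_Q(f)$ and $\mathcal C_C(f)$ like $\mathcal C_\psi(f)$, with $M_\psi$ replaced by $|u|+|v|$ and by $\|Q\|_2+|u|+|v|$, respectively.

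**Corollary 3.5.** *Let $f\in H^s(\mathbb R^d)$ with $s>d/2+2$. Then $\mathcal C_Q(f)$ and $\mathcal C_C(f)$ are finite, and there are a QTNN $\phi_Q$ and a CTNN $\phi_C$ of width $M$ such that*

$$
\|\phi_Q-f\|_{H^1(\Omega)}\le\sqrt{5|\Omega|}\,R^2\,\mathcal C_Q(f)M^{-1/2},\qquad
\|\phi_C-f\|_{H^1(\Omega)}\le\sqrt{20|\Omega|}\,R^3\,\mathcal C_C(f)M^{-1/2}.
$$

*Proof.* For the neuron (3.6), $\theta$ takes at most two values and $\mathbb E[a^2(|w|+|b|)^2]<\infty$. Hence both constants are finite. For QTNNs we have $M_\psi\le R(|u|+|v|)$. For CTNNs we have $\nabla\psi=(Q+Q^\top)x+u$, so $M_\psi\le2R^2(\|Q\|_2+|u|+|v|)$. Now apply Theorem 3.1. ∎

This recovers Corollaries 3.6 and 3.7 of Wang and Gu (2025), with $H^s(\Omega)$ understood as the space of restrictions of functions in $H^s(\mathbb R^d)$.

### 3.3 Application to TTNNs

Condition (3.3) allows $\psi$ to change sign. For trigonometric networks (TTNNs), fix any frequency $u$, take $\psi=\frac\pi2\sin(u^\top x+v)$, and let $v$ be uniform on $[0,2\pi]$. The mean of $|\sin|$ over a period is $2/\pi$. Hence (3.3) holds, and (3.8) applies with $\sqrt J\le\frac\pi2\max(1,|u|)$.

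## 4. Conclusion

The main approximation theorem for GTNNs follows by averaging independent copies of the explicit neuron (3.6). The choice of bias interval removes the affine terms, and the choice of frequency density produces the Sobolev norm. With $\psi\equiv1$, the same argument proves the known inclusion of $H^s(\mathbb R^d)$, $s>d/2+2$, in the ordinary ReLU Barron space on a bounded set.

## Appendix A. Proof of Remark 2.1

Take $d=1$ and $\psi\equiv1$, and suppose that $f=\mathbb EX$ almost everywhere on $\mathbb R$ with $\mathbb EA^2<\infty$. The second derivative of $\sigma(wx+b)$ is a point mass of size $|w|$. By Fubini's theorem,

$$
\Big|\int_{\mathbb R}f\varphi''\,dx\Big|\le\mathbb E|aw|\;\|\varphi\|_\infty\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R).
$$

Thus $f''$ is a finite measure. The function $f(x)=\sin x/x$ lies in every $H^s(\mathbb R)$, because its Fourier transform is bounded and compactly supported. However, $f''(x)=-\sin x/x+O(x^{-2})$ as $|x|\to\infty$, so $f''$ is not integrable. Therefore $f$ has no such representation on the whole line. ∎
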